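\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sdist}{sdist}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\KL}{KL}

\title[Distinctness without labels]{When can the distinctness of Gaussian clusters with unequal covariances be learned without labels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider equally weighted mixtures of $k$ Gaussians in $\R^d$ and measure the distinctness of the clusters by the accuracy of the Bayes classifier. No separation is assumed. Suppose that the components use at most $r$ different covariance matrices, unknown and otherwise arbitrary. Then $C(r,\varepsilon)(kd+d^2)\log k$ unlabeled observations suffice to estimate distinctness within $\varepsilon$, to cluster within $\varepsilon$ of the Bayes accuracy, and to find a quadratic map into $\R^{k-1}$ that preserves distinctness up to $\varepsilon$. The constant is not explicit and the procedure is not computationally efficient. A restriction on the covariances is necessary. Already in the plane, a mixture of distinctness at least $1/2$ can be within $e^{-cr}$ in total variation of one of distinctness $O(1/r)$, if $r$ is large and $k\ge r^{28}$. With unrestricted covariances, estimation of distinctness and near-optimal clustering therefore need $\exp(k^{\Omega(1)})$ observations.
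\end{abstract}

\keywords{dimension reduction, Gaussian mixture models, Bayes error, identifiability}
\maketitle

\section{Introduction}

\subsection{State-of-the-art}

Nowakowska, Koronacki and Lipovetsky \cite{nkl} study Gaussian mixtures with equal weights and unequal covariances. Their aim is to reduce dimension without labels, keeping the distinctness of the unknown clusters, and to assess that distinctness. They regard the Bayes accuracy as its intrinsic measure, but for tractability work with Fisher's eigenvalues and a variant of isotropic PCA \cite{bv}. We ask when their aim can be achieved for the intrinsic measure.

One line of work assumes separated clusters. It includes spectral projection \cite{vw}, isotropic PCA, and the recent projections for mixtures with zero means or a common covariance \cite{abbks}. For equally weighted standard Gaussians, Regev and Vijayaraghavan \cite{rv} showed that polynomially many observations determine the means at separation of order $\sqrt{\log k}$, and in general not at any smaller order. Low dimensions are treated in \cite{qiao}, and stability in total variation for separated spherical mixtures in \cite{zm}.

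Another line drops separation and pays in $k$. Gaussian mixtures are identifiable \cite{ys}, but learning their parameters can take exponentially many observations in $k$ \cite{mv}. The robust identifiability theorems of \cite{lm,bdj} have constants or exponents that depend on $k$. So do the recent sharp rates for an unknown common covariance \cite{bui}. In contrast, the density can be learned to a fixed accuracy from about $kd^2$ observations \cite{ash}.

These results leave open whether the density, known to moderate precision, determines the Bayes accuracy when covariances differ. Lower bounds for parameters do not settle this, because the parameters that cannot be learned may belong to clusters that even the Bayes classifier cannot recognize.

\subsection{Model and notation}

A \emph{mixture} is a list $P=(p_1,\dots,p_k)$ of $k\ge2$ nondegenerate Gaussian densities on $\R^d$, repetitions allowed. We put $F_P=\sum_ip_i$. Observations are independent with density $f_P=F_P/k$, and their labels are hidden. Densities are identified with the measures they define. The covariance matrix of a component is called its \emph{shape}, and $\M(k,d,r)$ is the set of mixtures with at most $r$ different shapes. The model of \cite{nkl} corresponds to $r=k$.

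The \emph{distinctness} of $P$, and the \emph{accuracy} of a rule $\psi:\R^d\to\{1,\dots,k\}$, are
\[
\sdist(P)=\frac1k\int\max_ip_i,\qquad
\acc(\psi,P)=\max_\pi\frac1k\sum_ip_i(\{\psi=\pi(i)\}),
\]
where $\pi$ runs over permutations. Thus $\sdist(P)=\max_\psi\acc(\psi,P)$. For $k=2$ this is the overlap-based coefficient of \cite[Section 3.1]{nkl}.

A \emph{signed family} is a list of Gaussian densities $g_1,\dots,g_N$ with signs $s_j=\pm1$. We write $F=\sum_jg_j$ and $S=\sum_js_jg_j$. A member $g_i$ is
\begin{itemize}
\item \emph{$A$-visible} if $g_i(\{F\le Ag_i\})\ge1/A$;
\item \emph{$\eta$-unmatched} if $\norm{g_i-g_j}_1\ge\eta$ whenever $s_j=-s_i$.
\end{itemize}

\subsection{Concept}

The central result is Theorem \ref{thm:stab}. If a signed family with at most $r$ shapes nearly cancels, then almost all of its visible members have a close partner of the opposite sign. The required precision depends neither on the number of members nor on the dimension. Applied to the difference of two mixtures, this says that a moderately accurate density determines the components that matter for classification. Theorem \ref{thm:learn} deduces that in $\M(k,d,r)$ distinctness can be estimated, attained and preserved in dimension $k-1$, each up to $\varepsilon$, from $C(r,\varepsilon)(kd+d^2)\log k$ observations.

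The reducing map is quadratic, and it cannot in general be linear. The pair $\N(0,\Id)$, $\N(0,2\Id)$ has distinctness tending to $1$ with $d$, while each of its one-dimensional projections has distinctness below $0.6$.

To prove stability we divide $S$ by one visible member. That member becomes the constant $1$, and we show that the others cannot cancel it. Shapes that are much longer in some direction are removed by a finite difference. Distant members may be very numerous, but their sum is shown to vary steeply along suitable short segments, so it must cancel on its own. Nearby members are few, and uniqueness of the Laplace transform deals with them.

Each finite difference removes only one shape, and this reflects a real obstruction. A lattice of round clusters has a periodic density, which is a sum of plane waves. Each wave can be drawn with long, thin, heavily overlapping Gaussians of a single shape. This gives the exponential lower bound of Theorem \ref{thm:hard}, for every $d\ge2$.

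\subsection{Content}

Section \ref{sec:stab} proves stability. Section \ref{sec:dist} applies it to distinctness and dimension reduction. Section \ref{sec:many} gives the lower bound, and Section \ref{sec:conc} lists what remains open.

\section{Stability of visible components}\label{sec:stab}

We argue by contradiction. A \emph{bad sequence of order $r$} is a sequence of signed families, of varying size $N$ and dimension, with the following properties. Each family has at most $r$ shapes, and $\norm S_1=o(N)$. Moreover, for fixed $A,\eta,\varepsilon>0$, each family has a set $I$ of at least $\varepsilon N$ members that have shape $\Id$, are $A$-visible and are $\eta$-unmatched.

In this section all asymptotic notation refers to the sequence. Constants do not depend on the position in it, and we pass to subsequences freely.

\subsection{Restriction to segments}

The first lemma finds segments that meet a given set in positive length.

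\begin{lemma}\label{lem:seg}
Let $\nu=\rho(x,\omega)\,dx\,d\omega$ be a measure on $\R^d\times\Omega$, and let $h=h(\omega)\in\R^d$. Suppose that the sets $G,G'$ satisfy, for all $(x,\omega)\in G$ and $\theta\in[0,1]$,
\[
(x+\theta h,\omega)\in G',\qquad \rho(x,\omega)\le C\rho(x+\theta h,\omega).
\]
Put $\Theta(x,\omega)=\{\theta\in[-1,1]:(x+\theta h,\omega)\in G\}$. Then the points of $G$ at which $\Theta\cap[0,1]$ or $\Theta\cap[-1,0]$ has length at most $\vartheta$ have measure at most $2C\vartheta\,\nu(G')$.
\end{lemma}

\begin{proof}
Let $G_+$ be the set of points of the first kind. Translate by $\theta h$ and average over $\theta\in[0,1]$. This gives
\[
\nu(G_+)\le C\int_{G'}|B(x,\omega)|\,d\nu,\qquad
B(x,\omega)=\{\theta\in[0,1]:(x-\theta h,\omega)\in G_+\}.
\]
If $\theta^*\in B$, the defining property of $(x-\theta^*h,\omega)$ gives $|B\cap[0,\theta^*]|\le\vartheta$. Hence $|B|\le\vartheta$. For points of the second kind, use $[\theta^*,1]$ instead.
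\end{proof}

The second lemma says what cancellation on such a segment implies. Its last step is the classical peeling by variance used to prove identifiability.

\begin{lemma}\label{lem:lap}
Consider a sequence of finite sums
\[
f(\theta)=\sum_js_jw_j\exp\bigl(a_j\theta+c_{t(j)}\theta^2/2\bigr),
\]
with $s_j=\pm1$, $w_j>0$, $\sum_jw_j\le A$, $t(j)\in\{1,\dots,r\}$ and bounded $c_t$. Suppose that, on sets $\Theta\subset[-1,1]$ of length bounded away from $0$, $f$ tends to $0$ uniformly and the same sum without signs is at most $A$. Assume one of the following:
\begin{enumerate}
\item[(a)] all $c_t$ tend to $0$;
\item[(b)] for each $\gamma>0$, a bounded number of indices carries all but $\gamma$ of the total weight.
\end{enumerate}
Then $\sum_js_jw_j\chi(a_j)\to0$ for every continuous $\chi$ of compact support.
\end{lemma}

\begin{proof}
It suffices to treat a subsequence along which the $c_t$ converge, $\inf\Theta\to\alpha$, $\sup\Theta\to\beta$, and each measure $\sum_{t(j)=t}s_jw_j\delta_{a_j}$ converges vaguely, say to $\sigma_t$. We write $c_t$ also for the limits.

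By convexity, $\sum_jw_je^{a_j\theta}$ is bounded between $\inf\Theta$ and $\sup\Theta$. So on $(\alpha,\beta)$ the terms with large $|a_j|$ are uniformly negligible, and $f$ converges to the analytic function
\[
\sum_te^{c_t\theta^2/2}\int e^{a\theta}\,d\sigma_t(a).
\]
This function vanishes at the points of $(\alpha,\beta)$ that lie in infinitely many $\Theta$. These have positive length, so it vanishes identically. With $c=\min_tc_t$, uniqueness of the Laplace transform gives
\[
\sum_t\sigma_t*\N(0,c_t-c)=0 .
\]
In case (a) this says $\sum_t\sigma_t=0$. In case (b) each $\sigma_t$ is purely atomic, whereas the summands with $c_t>c$ have densities. So $\sum_{c_t=c}\sigma_t=0$. Deleting these terms and repeating gives $\sum_t\sigma_t=0$ again.
\end{proof}

\subsection{Removal of elongated shapes}

\begin{lemma}\label{lem:long}
If a bad sequence exists, then there is one whose shapes are bounded in operator norm.
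\end{lemma}

\begin{proof}
Take a bad sequence of the smallest possible order $r$. Suppose that some shape has $\norm\Sigma\to\infty$ along a subsequence, and let $u$ be its top unit eigenvector. For $|\theta|\le1$ form a new family: delete the members of shape $\Sigma$, and for each remaining member $g$ add $g(\cdot-\theta u)$ with the opposite sign. Translation by $\theta u$ changes a deleted member by at most $\norm\Sigma^{-1/2}$ in $L^1$. So the new signed sum has norm at most $2\norm S_1+N\norm\Sigma^{-1/2}=o(N)$.

Fix a member $p$ from $I$, put the origin at its mean, and let $K=\{F\le Ap\}$. Choose an integer $b=b(A)$ such that $K'=K\cap\{|u\cdot x|\le b\}$ has $p(K')\ge1/(2A)$. Suppose a line parallel to $u$ meets $K'$ in length $\lambda$. Cutting it into unit intervals shows that the pairs of points of this section at distance at most $1$ have measure at least $\lambda^2/(2b)$. Averaging over the lines and using Jensen's inequality, we get
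\[
\int_{-1}^1p\bigl(K'\cap(K'+\theta u)\bigr)\,d\theta\ge4c,\qquad c=c(A)>0 .
\]
So the integrand is at least $c$ on a set of length at least $2c$. On $K'\cap(K'+\theta u)$ we have $F(x)+F(x-\theta u)\le A(1+e^b)p(x)$. For these $\theta$, $p$ is therefore $A'$-visible in the new family, with $A'=A'(A)$.

Every translate $p(\cdot+\theta u)$ with $|\theta|\le1$ gives $K$ mass at least $2c'$, where $c'=c'(A)>0$. Let $\eta'\le\min(\eta,c')$. If $\norm{g(\cdot-\theta u)-p}_1<\eta'$ for some $\theta$, then $g(K)\ge c'$. Since $F(K)\le A$, there are at most $A/c'$ such members $g$. For each of them the offending $\theta$ form a set of diameter $O(\eta')$. We fix $\eta'$ so small that these sets have total length at most $c$.

Thus $p$ is $A'$-visible and $\eta'$-unmatched for a set of $\theta$ of length at least $c$. By Fubini's theorem, some $\theta$ works for at least $c|I|/2$ members. The new family has between $\varepsilon N$ and $2N$ members. This gives a bad sequence of order $r-1$, a contradiction.
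\end{proof}

\subsection{Removal of distant components}

Fix a bad sequence with bounded shapes $\Sigma_1=\Id,\dots,\Sigma_r$. For $i\in I$ let $K_i=\{F\le Ag_i\}$. Draw $i$ uniformly from $I$ and $x$ from $g_i$, and condition on the event $x\in K_i$, which has probability at least $1/A$. The symbols $\Pp$, $O_P$, $o_P$ refer to this experiment and its extensions.

Write $p=g_i$ and $K=K_i$, and put the origin at the mean of $p$. For $g_j=\N(m_j,\Sigma_t)$ define
\[
w_j=e^{q_j}=g_j/p,\qquad D_j=\KL(g_j\,\|\,p)=\tfrac12|m_j|^2+\kappa_t ,
\]
where $\kappa_t=\frac12\sum_\lambda(\lambda-1-\log\lambda)$, the sum running over the eigenvalues of $\Sigma_t$. Functions are evaluated at $x$ unless stated otherwise. We call $w_j$ the \emph{weight} of $j$. Note that $1\le\sum_jw_j\le A$.

Put $\zeta=\Sigma_t^{-1/2}(x-m_j)$, $H_t=\Sigma_t-\Id$ and $b_j=\Sigma_t^{1/2}m_j$. Then
\begin{equation}\label{eq:q}
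q_j=D_j+b_j\cdot\zeta+\tfrac12(\zeta^TH_t\zeta-\tr H_t),\qquad
\Sigma_t^{1/2}\nabla q_j=b_j+H_t\zeta .
\end{equation}
Since the shapes are bounded,
\begin{equation}\label{eq:size}
\norm{H_t}\le C,\qquad |b_j|^2+\norm{H_t}_F^2\le CD_j .
\end{equation}

Given $(i,x)$, draw an index $J$ with probability proportional to its weight. The expected weight of any set of indices is at most $A$ times the probability that the set contains $J$.

A point lies in at most $A$ of the sets $K_i$, because $g_i\ge F/A$ on $K_i$. This has two consequences. First, $\mathbb E|\sum_js_jw_j|\le A^2\norm S_1/(\varepsilon N)\to0$. Second, the vector $\zeta$ belonging to $J$ satisfies
\begin{equation}\label{eq:typ}
\Pp(J\text{ has shape }\Sigma_t,\ \zeta\in B)\le(A^2/\varepsilon)\,\N(0,\Id)(B)
\end{equation}
for every Borel set $B$. So $O_P$ bounds for functions of $\zeta$ and the shape alone may be computed as if $\zeta$ were standard Gaussian. This does not apply to $b_J\cdot\zeta$.

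Call a threshold $\tau\in(0,\infty]$, which may vary along the sequence, \emph{cancelling} if
\[
\sum_{D_j\le\tau}s_jw_j=o_P(1).
\]
We have just seen that $\infty$ is cancelling. The next two lemmas lower the threshold. In both, $\tau'$ is cancelling, $\tau\le\tau'$, $\tau\to\infty$, and
\begin{equation}\label{eq:gap}
\max_{\kappa_t\le\tau'}\kappa_t=o(\tau\log\tau),\qquad
\max_{\kappa_t\le\tau}\kappa_t=o(\tau),\qquad
D_J\mathbf 1_{D_J\le\tau}=o_P(\tau).
\end{equation}
An index $j$ is \emph{near} if $D_j\le\tau$, \emph{distant} if $\tau<D_j\le\tau'$, and \emph{active} in either case.

We shall move only in directions in which no active member is very thin. Let $V$ be spanned by the eigenvectors with eigenvalue at most $\tau^{-1/2}$ of the shapes with $\kappa_t\le\tau'$, and the eigenvectors with eigenvalue at most $1/2$ of the shapes with $\kappa_t\le\tau$. By \eqref{eq:gap} and the formula for $\kappa_t$, we have $\dim V=o(\tau)$. For $v\perp V$,
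\begin{equation}\label{eq:curv}
v^T\Sigma_t^{-1}v\le\tau^{1/2}|v|^2\ \text{ if }\kappa_t\le\tau',\qquad
v^T\Sigma_t^{-1}v\le2|v|^2\ \text{ if }\kappa_t\le\tau .
\end{equation}
Let $\Pi_t$ be the orthogonal projection onto $\Sigma_t^{-1/2}V^\perp$. For $j$ of shape $\Sigma_t$ put $u_j=\Pi_t\Sigma_t^{1/2}\nabla q_j$.

A \emph{draw} consists of $J$ and an independent standard Gaussian vector $Z$. If $J$ is distant and has shape $\Sigma_t$, set
\[
y=x+\Sigma_t^{1/2}Z,\qquad e=u_J(y)/D_J,\qquad v=\Sigma_t^{1/2}e\in V^\perp .
\]
Otherwise set $v=0$. The purpose of $y$ is that $v$ depends only on $(i,J,y)$, so moving $x$ along $v$ is a translation. A distant draw is \emph{regular} if
\[
|u_J(x)|,\ |u_J(y)|\le C_1\sqrt{D_J}\qquad\text{and}\qquad e\cdot(Z-\zeta)\ge3/4 .
\]
For regular draws, $|e|$ and $|v|$ are $O(\tau^{-1/2})$.

\begin{lemma}\label{lem:draw}
For a suitable constant $C_1\ge1$ the following hold.
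\begin{enumerate}
\item[(a)] The probability that a draw is distant and not regular tends to $0$.
\item[(b)] For each $\gamma>0$ there is $\vartheta>0$ such that eventually, with probability at least $1-\gamma$,
\[
\sum_{j\text{ active}}w_j\exp(\vartheta|\nabla q_j\cdot v|)\le4A .
\]
\item[(c)] Let $v'$ come from a second draw, independent of the first given $(i,x)$. For each $\gamma>0$ there is $\beta>0$ such that eventually, with probability at least $1-\gamma$, either $J$ is not distant or
\[
\Pp\bigl(|\nabla q_J\cdot v'|\ge\beta\bigm|i,x,J\bigr)\ge\beta .
\]
\end{enumerate}
\end{lemma}

Part (c) is akin to the localization theorem of Bates and Chatterjee \cite{bc} for Gaussian disordered systems. The translation argument in its proof is in the spirit of Nazarov's bound on Gaussian perimeter \cite{naz}.

\begin{proof}
(a) By \eqref{eq:typ}, \eqref{eq:size} and Gaussian concentration, $|H_t\zeta|$ and $|H_tZ|$ are at most $\norm{H_t}_F+O_P(1)$. Since $D_J>\tau\to\infty$, the bounds on $u_J$ follow. By \eqref{eq:q}, dropping subscripts,
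\begin{multline*}
D\,e\cdot(Z-\zeta)=D-q+\tfrac12(\zeta^TH\zeta-\tr H)+b\cdot\Pi Z\\
+(\zeta+Z)^TH\Pi(Z-\zeta)+b\cdot(\Id-\Pi)\zeta .
\end{multline*}
Here $q\le\log A$. The next three terms are $O_P(\sqrt D)$, by \eqref{eq:size}, \eqref{eq:typ} and the independence of $Z$. The last has modulus at most $|b|\,|(\Id-\Pi)\zeta|=O_P(\sqrt{D\dim V})=o_P(D)$. This proves (a).

We prepare (b) and (c) together. Let $\varphi_t$ be the density of $\N(0,\Sigma_t)$. Let $\nu$ be the measure on all $(x,i,j,y)$ with $j$ distant that has density $\rho=|I|^{-1}g_j(x)\varphi_t(y-x)$. The law of a distant draw is at most $A\nu$. Let $G$ be the set of regular configurations with $x\in K$. On $G$, for $\theta\ge0$ in any fixed bounded interval, eventually
\begin{equation}\label{eq:gain}
\rho(x+\theta v)/\rho(x)=\exp\bigl(\theta\,e\cdot(Z-\zeta)-\theta^2|e|^2\bigr)\ge\exp(\theta/2).
\end{equation}

The total mass of $\nu$ may be huge, so we need a target set of bounded mass. Order the distant indices of each shape by increasing $D_j$, breaking ties arbitrarily. Write $l\preceq j$ if $l$ has the shape of $j$ and does not come after it. Call $l$ \emph{tame at $x$} if $|u_l(x)|\le(C_1+1)\sqrt{D_l}$. Let
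\[
T_j(x)=\sum_{l\preceq j,\ l\text{ tame at }x}w_l(x),\qquad
G_B'=\{j\text{ is tame at }x\text{ and }T_j(x)\le B\}.
\]
Fix $i$, $x$ and a shape. The indices that satisfy both conditions have total weight at most $B$, as one sees by looking at the last of them. Multiplying by $p(x)$ and integrating gives
\begin{equation}\label{eq:cap}
\nu(G_B')\le rB .
\end{equation}

Take a configuration in $G$, and for $l\preceq j$ put $a_l=\nabla q_l\cdot v=u_l\cdot e$. The move $x\mapsto x+\theta v$ changes $u_l$ by $\theta\Pi_tH_te=o(1)$ and changes $q_l$ by $\theta a_l+o(1)$. So $j$ is tame at $x+\theta v$. Also, every $l\preceq j$ that is tame there has $|a_l|\le C_2:=(C_1+2)C_1$, because $D_l\le D_j$. For $0\le a\le C_2$ we have $\exp(\theta a)\le1+\exp(C_2\theta)\min(1,a)$. Hence
\begin{equation}\label{eq:T}
T_j(x+\theta v)\le2A+2\exp(C_2\theta)\,W,\qquad W:=\sum_{l\preceq j}w_l\min(1,|a_l|)\le A .
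\end{equation}

(b) By \eqref{eq:gain}--\eqref{eq:T}, Lemma \ref{lem:seg} applies with $h=v$ and $G'=G_B'$ for a constant $B$. So, except with probability $O(\vartheta)+o(1)$, there are $\theta_+\in[\vartheta,1]$ and $\theta_-\in[-1,-\vartheta]$ with $x+\theta_\pm v\in K$. The Hessian of $q_j$ is $\Id-\Sigma_t^{-1}$. By \eqref{eq:curv}, $q_j(x+\theta v)=q_j+\theta\nabla q_j\cdot v+o(1)$ uniformly over active $j$. Therefore
\[
\sum_{j\text{ active}}w_j\exp(\theta_\pm\nabla q_j\cdot v)\le2A .
\]
Adding the two inequalities proves (b).

(c) Fix $\theta>0$. By \eqref{eq:T}, translation by $\theta v$ maps $G\cap\{W\le\exp(-C_2\theta)\}$ into $G'_{2A+2}$. By \eqref{eq:gain} and \eqref{eq:cap}, that set has $\nu$-measure at most $r(2A+2)\exp(-\theta/2)$. As $\theta$ is arbitrary, $1/W=O_P(1)$ on the event that $J$ is distant. The same holds for
\[
\widetilde W=\sum_{l\preceq J}w_l\min\bigl(1,|u_l(x)\cdot u_J(x)|/D_J\bigr),
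\]
which depends only on $(i,x,J)$. Indeed, if $J'$ is the index of the second draw, then
\[
\mathbb E|W-\widetilde W|\le A\,\mathbb E\bigl[\mathbf 1_{J'\preceq J}\min(1,|u_{J'}\cdot H_tZ|/D_J)\bigr].
\]
This tends to $0$, since $|u_{J'}|\le C_1\sqrt{D_J}$ except with vanishing probability and $Z$ is independent of $(i,x,J,J')$.

Suppose $\widetilde W\ge4A\beta$. The indices $l\preceq J$ with $|u_l\cdot u_J|\ge\beta D_J$ then have weight at least $2A\beta$. So $J'$ is one of them with conditional probability at least $2\beta$. In that case
\[
\nabla q_J\cdot v'=(u_J\cdot u_{J'}+u_J\cdot H_tZ')/D_{J'} .
\]
Since $D_{J'}\le D_J$ and $Z'$ is symmetric, this has modulus at least $\beta$ with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Under the same assumptions, $\tau$ is cancelling.
\end{lemma}

\begin{proof}
Suppose not. Then, for some $\gamma>0$ and along a subsequence,
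\begin{equation}\label{eq:fail}
\Bigl|\sum_{j\text{ near}}s_jw_j\Bigr|\ge2\gamma
\end{equation}
with probability at least $4\gamma$. We construct a direction along which near members are constant and distant ones are not.

Take $m$ draws, independent given $(i,x)$, with vectors $v_1,\dots,v_m$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$, and put $h_0=\sum_l\xi_lv_l$. If an index $j$ satisfies the inequality in Lemma \ref{lem:draw}(c), then $|\nabla q_j\cdot h_0|\le\beta'$ has conditional probability at most $(1-\beta)^m+2\beta'/\beta$. Use (c) with error $\gamma^2/(2A)$, then fix $m$ large and $\beta'$ small. Markov's inequality gives, with probability at least $1-\gamma$,
\begin{equation}\label{eq:far}
\sum_{j\text{ distant},\ |\nabla q_j\cdot h_0|\le\beta'}w_j\le\gamma .
\end{equation}
If $J$ is near, then $|\Sigma_t^{1/2}\nabla q_J|=O_P(\sqrt{D_J})=o_P(\sqrt\tau)$ by \eqref{eq:q}--\eqref{eq:gap}. Also $|\Sigma_t^{-1/2}h_0|=O_P(\tau^{-1/2})$ by \eqref{eq:curv}. Hence
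\begin{equation}\label{eq:near}
\sum_{j\text{ near}}w_j\min(1,|\nabla q_j\cdot h_0|)=o_P(1).
\end{equation}

Take $\vartheta$ from Lemma \ref{lem:draw}(b) with error $\gamma/(3m)$, and put $h=\vartheta h_0/m$. Let $\omega$ record $i$, the $\xi_l$, and the pair $(J_l,y_l)$ for each distant draw. For the other draws it records only a blank. Then $h$ is a function of $\omega$. The law of $(x,\omega)$ is at most $A$ times the measure $\nu$ with density
\[
\rho=|I|^{-1}p(x)\prod_{l\text{ distant}}w_{J_l}(x)\,\varphi_{t_l}(y_l-x).
\]
The derivative of $\log\rho$ along $v_l$ is
\[
e_l\cdot(Z_l-\zeta_l)+\sum_{l'\ne l,\ l'\text{ distant}}\bigl(\nabla q_{J_{l'}}\cdot v_l+Z_{l'}\cdot\Sigma_{t_{l'}}^{-1/2}v_l\bigr).
\]
The first term is positive for a regular draw. The others are $O_P(1)$, by Lemma \ref{lem:draw}(b), by \eqref{eq:curv} and by conditional independence of the draws. If all distant draws are regular, the second derivative of $\log\rho$ along $h$ is $o(1)$, again by \eqref{eq:curv}.

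Let $G$ be the set on which all of the following hold:
\begin{itemize}
\item $x\in K$ and $|\sum_{\text{active}}s_jw_j|\le\delta$;
\item every distant draw is regular and satisfies the bound of Lemma \ref{lem:draw}(b);
\item the first derivatives above are at least $-C$.
\end{itemize}
If $C$ is large and $\delta\to0$ slowly, then eventually $\Pp(G)\ge1-\gamma$. On $G$, convexity of the exponential gives $\sum_{\text{active}}w_j(x+\theta h)\le8A$ for $\theta\in[0,1]$. The set $G'=\{\sum_{\text{active}}w_j\le8A\}$ has $\nu(G')\le(1+8A)^m$. By Lemma \ref{lem:seg}, apart from a further probability $\gamma$, the set $\Theta(x,\omega)$ has length at least a positive constant.

So eventually each family admits one outcome in $G$ with such a $\Theta$, for which \eqref{eq:fail} and \eqref{eq:far} hold and the sum in \eqref{eq:near} is $o(1)$. Apply Lemma \ref{lem:lap}(a) to $f(\theta)=\sum_{\text{active}}s_jw_j(x+\theta h)$. Take $0\le\chi\le1$ with $\chi(0)=1$ and support in $[-\vartheta\beta'/m,\vartheta\beta'/m]$. In $\sum s_jw_j\chi(\nabla q_j\cdot h)$, the near indices contribute at least $2\gamma-o(1)$ in modulus and the distant ones at most $\gamma$. This contradicts the lemma.
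\end{proof}

\begin{corollary}\label{cor:tight}
Along a subsequence there is a cancelling threshold $\tau\to\infty$ such that $\max_{\kappa_t\le\tau}\kappa_t=O(1)$ and $D_J\mathbf 1_{D_J\le\tau}=O_P(1)$.
\end{corollary}

\begin{proof}
Start from $\tau'=\infty$ and let $\kappa=\max_{\kappa_t\le\tau'}\kappa_t$. Suppose $\kappa\to\infty$ along a subsequence. The interval $[\kappa/\sqrt{\log\kappa},\kappa/2]$ contains a growing number of disjoint intervals whose ratios of endpoints tend to infinity. One of them contains no $\kappa_t$ and contains $D_J$ with probability $o(1)$. Its right endpoint $\tau$ satisfies \eqref{eq:gap}, so it is cancelling. Replace $\tau'$ by $\tau$. This discards at least one shape, so after at most $r$ rounds $\kappa$ is bounded.

Now pass to a subsequence along which $\Pp(D_J\le R)$ has a limit $\pi_R$ for every integer $R$. Choose $\tau\le\tau'$ tending to infinity so slowly that $\Pp(D_J\le\tau)\to\sup_R\pi_R$. Then $D_J\mathbf 1_{D_J\le\tau}=O_P(1)$, condition \eqref{eq:gap} holds, and Lemma \ref{lem:lower} applies once more.
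\end{proof}

\subsection{Matching of nearby components}

\begin{theorem}\label{thm:stab}
For all $r,A\ge1$ and $\eta,\varepsilon>0$ there is $\delta>0$ with the following property. In any dimension, if a signed family of $N$ Gaussians with at most $r$ shapes has $\norm S_1\le\delta N$, then at most $\varepsilon N$ of its members are both $A$-visible and $\eta$-unmatched.
\end{theorem}

\begin{proof}
Suppose the claim fails for a sequence $\delta\to0$. In each counterexample at least $\varepsilon N/r$ offending members share a shape, and a linear change of variables makes that shape $\Id$. This is a bad sequence. Apply Lemma \ref{lem:long} and Corollary \ref{cor:tight}, and keep only the indices with $D_j\le\tau$.

Their shapes have bounded $\kappa_t$, hence spectra in a compact subset of $(0,\infty)$. Write $\nabla q_j(x)=z_j+B_jx$, where $z_j=\Sigma_t^{-1}m_j$ and $B_j=\Id-\Sigma_t^{-1}$. Then
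\begin{equation}\label{eq:equiv}
D_j\asymp|z_j|^2+\norm{B_j}_F^2\asymp\KL(p\,\|\,g_j).
\end{equation}
By data processing, $\KL(p\,\|\,g_j)\ge p(K)\log(1/g_j(K))-\log2$. So $D_j\le R$ implies $g_j(K)\ge c(R)>0$. As $F(K)\le A$, at most $A/c(R)$ indices have $D_j\le R$. By tightness and Markov's inequality there are constants $R_1<R_2<\cdots$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:atoms}
\sum_{R_l<D_j\le\tau}w_j\le2^{-l}\qquad\text{for all }l\ge1 .
\end{equation}

Let $L=\{j:D_j\le R_1,\ s_j=-s_i\}$, a set of bounded size. Take $y=x+Z$ with $Z$ standard Gaussian and $\xi_j$ uniform on $[0,1]$, all independent, and put
\[
h=\sum_{j\in L}\xi_j\nabla q_j(y).
\]
For $j\in L$, Pinsker's inequality gives $D_j\ge\eta^2/2$. Before conditioning on $K$, the quantity $\nabla q_j(x)\cdot\nabla q_j(y)$ is a quadratic polynomial in the standard Gaussian vector $(x,Z)$. Its mean is $|z_j|^2+\norm{B_j}_F^2$, which is bounded below by \eqref{eq:equiv}. The Carbery--Wright inequality \cite{cw} states that any such polynomial $f$ satisfies $\Pp(|f|\le t\,\mathbb E|f|)\le C\sqrt t$, with $C$ absolute. Using also the randomness of $\xi_j$, we find $\beta>0$ such that, with probability at least $0.9$,
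\begin{equation}\label{eq:slopes}
|\nabla q_j\cdot h|\ge\beta\qquad\text{for all }j\in L .
\end{equation}

Let $\omega=(i,y,\xi)$ and $\rho=|I|^{-1}p(x)\varphi_1(y-x)$, a probability density. Translation by $\theta h$ multiplies $\rho$ by $\exp(\theta h\cdot(Z-x)-\theta^2|h|^2)$. By \eqref{eq:equiv}, $|h|=O_P(1)$ and
\[
h\cdot(Z-x)=\sum_{j\in L}\xi_j\bigl(z_j\cdot(Z-x)+Z^TB_jZ-x^TB_jx\bigr)=O_P(1),
\]
since the two quadratic forms have the same mean. Let $G$ be the set where $x\in K$, these two quantities are bounded by a large constant, and $|\sum_{D_j\le\tau}s_jw_j|$ is below a slowly vanishing bound. Apply Lemma \ref{lem:seg} with $G'$ the whole space. With probability at least $0.9$, we have $(x,\omega)\in G$ and $\Theta(x,\omega)$ has length at least a positive constant.

Choose in each family an outcome with all these properties. By \eqref{eq:atoms}, Lemma \ref{lem:lap}(b) applies to $\sum_{D_j\le\tau}s_jw_j(x+\theta h)$. Take $0\le\chi\le1$ supported in $(-\beta,\beta)$ with $\chi(0)=1$. The index $i$ has weight $1$ and slope $0$. By \eqref{eq:atoms} and \eqref{eq:slopes}, indices of the opposite sign contribute at most $1/2$. So $s_i\sum_{D_j\le\tau}s_jw_j\chi(\nabla q_j\cdot h)\ge1/2$, which contradicts the lemma.
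\end{proof}

\section{Structure distinctness}\label{sec:dist}

\subsection{Preservation under perturbation of the density}

\begin{proposition}\label{prop:cont}
For all $r\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$, independent of $k$ and $d$, with the following property. Every $Q=(g_1,\dots,g_k)\in\M(k,d,r)$ has a set of indices $L$ such that the rule $\psi_Q=\operatorname{argmax}_{j\in L}g_j$ satisfies
\[
|\sdist(P)-\sdist(Q)|\le\varepsilon,\qquad\acc(\psi_Q,P)\ge\sdist(P)-\varepsilon
\]
for all $P\in\M(k,d,r)$ with $\norm{f_P-f_Q}_1\le\delta$. (If $L$ is empty, $\psi_Q$ is constant.)
\end{proposition}

\begin{proof}
Let $\eta=\varepsilon/16$, $A=1/\eta$ and $\delta\le\eta^2$. Let $L_0$ be the set of $j$ with $g_j(\{F_Q\le Ag_j\})\ge2\eta$. If $E_j$ are the cells of the Bayes rule of $Q$, then $g_j(E_j)\le2\eta+\eta F_Q(E_j)$ for $j\notin L_0$. So these indices contribute at most $3\eta$ to $\sdist(Q)$.

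Let $L\subset L_0$ be maximal subject to its members having pairwise $L^1$ distances at least $2\eta$. Each member of $L_0$ is within $2\eta$ of a member of $L$. Therefore
\[
\frac1k\int\max_{j\in L}g_j\ge\sdist(Q)-5\eta .
\]

Form the signed family $P-Q$, which has $2k$ members and at most $2r$ shapes. The set $E=\{F_P>2F_Q\}$ has $F_Q(E)\le\delta k$. So at most $\eta k$ indices have $g_j(E)>\eta$. Every other index in $L_0$ is $3A$-visible in the signed family. By Theorem \ref{thm:stab}, if $\delta$ is small, all but $\eta k$ of these have a partner $p_i$ with $\norm{p_i-g_j}_1<\eta$.

Distinct members of $L$ have distinct partners. Matching each cell of $\psi_Q$ with its partner, where one exists, gives $\acc(\psi_Q,P)\ge\sdist(Q)-8\eta$. In particular $\sdist(P)\ge\sdist(Q)-8\eta$. The same holds with $P$ and $Q$ exchanged, and both claims follow.
\end{proof}

\subsection{Estimation and dimension reduction}

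It remains to estimate the density. We use Yatracos' minimum distance method \cite{yat,dl}, with rounded test sets.

\begin{lemma}\label{lem:dens}
Given $n\ge C(r,\delta)\bigl((kd+d^2)\log k+\log(1/\alpha)\bigr)$ observations from $P\in\M(k,d,r)$, one can find $Q\in\M(k,d,r)$ such that $\norm{f_P-f_Q}_1\le\delta$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Let $M=\lceil8k/\delta\rceil$. For $P,Q\in\M(k,d,r)$, let $\mu$ be the pointwise maximum of their $2k$ components, and put
\[
E_{P,Q}=\Bigl\{\sum_i\lfloor Mp_i/\mu\rfloor>\sum_j\lfloor Mg_j/\mu\rfloor\Bigr\}.
\]
On this set $F_P-F_Q\ge-k\mu/M$, and off it $F_P-F_Q\le k\mu/M$. Since $\int\mu\le2k$,
\begin{equation}\label{eq:yat}
f_P(E_{P,Q})-f_Q(E_{P,Q})\ge\tfrac12\norm{f_P-f_Q}_1-\delta/4 .
\end{equation}

Fix one of the $r^{2k}$ assignments of components to shapes. The log-densities are then linear in $m=(2k+rd)(d+1)$ parameters. Membership of a point in $E_{P,Q}$ is decided by $4k^2M$ linear inequalities in these parameters, of the form $\log g-\log g'\ge\log(l/M)$. So these sets cut out at most $r^{2k}(4ek^2MN/m)^m$ subsets of any $N\ge m$ points. Their VC dimension is therefore $v=O(m\log(kM)+k\log r)$.

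With probability at least $1-\alpha$, the empirical frequencies of all these sets are within $C\sqrt{(v+\log(1/\alpha))/n}\le\delta/16$ of their probabilities \cite{dl}. Choose $Q$ that minimizes, up to $\delta/16$, the largest discrepancy from the empirical frequencies. Then $f_P$ and $f_Q$ differ by at most $3\delta/16$ on every test set, and \eqref{eq:yat} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:learn}
For all $r\ge1$ and $\varepsilon\in(0,1)$ there is $C(r,\varepsilon)$ such that the following holds for all $k\ge2$, $d\ge1$ and $\alpha\in(0,1)$. Given $k$, $r$, $\varepsilon$ and
\[
n\ge C(r,\varepsilon)\bigl((kd+d^2)\log k+\log(1/\alpha)\bigr)
\]
unlabeled observations from any $P\in\M(k,d,r)$, one can produce a number $\hat s$, a map $\Phi:\R^d\to\R^{k-1}$ with quadratic coordinates, and a rule $\psi$ that depends on $x$ only through $\Phi(x)$, such that with probability at least $1-\alpha$
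\[
|\hat s-\sdist(P)|\le\varepsilon,\qquad\acc(\psi,P)\ge\sdist(P)-\varepsilon .
\]
In particular, applying $\Phi$ lowers the Bayes accuracy by at most $\varepsilon$.
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition \ref{prop:cont} and $Q$ from Lemma \ref{lem:dens}. Put $\hat s=\sdist(Q)$, $\psi=\psi_Q$ and $\Phi=(\log(g_j/g_k))_{j<k}$.
\end{proof}

\section{Effect of many shapes}\label{sec:many}

In this section $r$ is large, all constants are absolute, and $\norm\rho$ is the total variation norm of a signed measure.

\subsection{Discretization with equal weights}

We need to replace signed measures by unit masses with exponentially small error. We use Kane's theorem on designs \cite[Theorem 4]{kane}, which was applied to equally weighted mixtures in \cite{dkklp}. Let $\lambda$ be a probability measure on an interval. Suppose that $\sup f\le K|\inf f|$ for all polynomials $f$ of degree at most $t$ with $\int f\,d\lambda=0$. The theorem states that for every $N>(t-1)(K+1)$ there are $N$ points of the interval whose empirical measure has the same moments as $\lambda$ up to degree $t$.

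\begin{lemma}\label{lem:disc}
Let $\Gamma$ be a $2\times2$ covariance matrix. Let $U$ be a connected union of $n$ closed rectangles, each of diameter at most $1$ in the norm $|\Gamma^{-1/2}\cdot|$. Let $\rho$ be a finite signed measure on $U$ with integer total mass. Then there is a signed sum $\sigma$ of at most $\norm\rho+Cnr^5$ unit masses in $U$, with the same total mass, such that
\[
\norm{(\rho-\sigma)*\N(0,\Gamma)}_1\le C(\norm\rho+nr^5)e^{-r}.
\]
\end{lemma}

\begin{proof}
The $r$-th derivative of the standard Gaussian density along a unit vector has $L^1$ norm at most $\sqrt{r!}$. By Taylor's formula, if a signed measure $\nu$ on one rectangle annihilates the polynomials of degree below $r$, then $\norm{\nu*\N(0,\Gamma)}_1\le\norm\nu/\sqrt{r!}\le\norm\nu e^{-r}$. We make only changes of this kind, of total size $O(\norm\rho+nr^5)$.

First, split $\rho$ among the rectangles. By Carath\'eodory's theorem, replace its positive and negative parts on each rectangle by at most $r^2$ atoms with the same moments of degree below $r$.

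Next, walk around a spanning tree of the intersection graph of the rectangles. This lists the atoms, together with some points of mass zero, as $a_1,\dots,a_M$. Here $M=O(nr^2)$ and consecutive points share a rectangle. Let $c_l$ be the fractional part of the total mass of the first $l$ points, so that $c_M=0$. The measure equals
\[
\sum_lz_l\delta_{a_l}+\sum_{l<M}c_l(\delta_{a_l}-\delta_{a_{l+1}}),
\]
with integers $z_l$ satisfying $\sum_l|z_l|\le\norm\rho+M$.

Finally, consider a term $c(\delta_a-\delta_b)$ with $a\ne b$. Let $\lambda$ be uniform on the segment $[a,b]$, and let $N=3r^3$. Both $\lambda$ and $(c\delta_a+(1-c)\delta_b+N\lambda)/(N+1)$ dominate $\lambda/2$. Expansion in Legendre polynomials shows that a nonnegative polynomial of degree below $r$ is at most $r^2$ times its $\lambda$-mean. So Kane's condition holds for both measures with $K=2r^2$. Take $N+1$ points for the second measure, subtract $N$ points for the first, and subtract $\delta_b$. The result has the same moments of degree below $r$ as $c(\delta_a-\delta_b)$.
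\end{proof}

\subsection{Distinct clusters that leave no trace}

\begin{theorem}\label{thm:hard}
There are absolute constants $c,C,r_0>0$ such that for all $r\ge r_0$, $k\ge r^{28}$ and $d\ge2$ there are $P_0,P_1,Q\in\M(k,d,r)$ with these properties:
\begin{enumerate}
\item[(a)] their densities are within $e^{-cr}$ of each other in $L^1$;
\item[(b)] $\sdist(P_0),\sdist(P_1)\ge1/2$, while $\sdist(Q)\le C/r$;
\item[(c)] every rule $\psi$ has $\acc(\psi,P_s)\le\sdist(P_s)-c$ for $s=0$ or $s=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=2$ first. Put $R=\lfloor\sqrt{k/1.23}\rfloor$, $\ell=r^7$ and $\varphi=\N(0,0.16\,\Id)$. For $s=0,1$ let
\[
z_s=(s/2,s/2),\qquad\Lambda_s=\{1,\dots,R\}^2+z_s,\qquad F_s=\sum_{a\in\Lambda_s}\varphi(\cdot-a).
\]
Let $B$ be the set of integer points of $[r\ell,R-r\ell]^2$, and let $\chi=\sum_{b\in B}\N(b,\ell^2\Id)$. Poisson summation gives
\begin{equation}\label{eq:poisson}
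F_s=\rho_\partial*\varphi+\sum_{\xi\in\Z^2}\bigl(\chi\cos(2\pi\xi\cdot(\cdot-z_s))\bigr)*\varphi ,
\end{equation}
where $\rho_\partial=\sum_{a\in\Z^2+z_s}(\mathbf 1_{\Lambda_s}(a)-\chi(a))\delta_a$. The term $\xi=0$ is
\[
F_*=\sum_{b\in B}\N\bigl(b,(\ell^2+0.16)\Id\bigr),
\]
which does not depend on $s$. We discretize the other terms.

\emph{The boundary term.} By Poisson summation and Gaussian tails, $\chi=1+O(e^{-r})$ on $[3r\ell,R-3r\ell]^2$. Likewise, the sum of $\chi$ over $\Z^2+z_s$ is $|B|+O(R^2e^{-r})$, and the points outside $\Lambda_s$ contribute $O(R^2e^{-r})$ to it. So $\rho_\partial$ is within $O(R^2e^{-r})$ of a measure of total mass $R^2-|B|$ on the frame $[0,R+1]^2\setminus(3r\ell,R-3r\ell)^2$. The frame is a union of $O(Rr\ell)$ squares of side $1/4$. Lemma \ref{lem:disc} replaces $\rho_\partial*\varphi$ by $O(Rr^{13}+R^2e^{-r})=O(R^2/r)$ signed translates of $\varphi$, with error $O(R^2e^{-r})$.

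\emph{The waves.} For $\xi\ne0$ let $u$ be a unit vector orthogonal to $\xi$. The cosine is constant along $u$. So the corresponding term of \eqref{eq:poisson} equals $\rho_\xi*\N(0,\Gamma_\xi)$, where
\begin{gather*}
\Gamma_\xi=0.01\,\Id+\tfrac12\ell^2uu^T,\\
\rho_\xi=\Bigl(\cos(2\pi\xi\cdot(\cdot-z_s))\sum_{b\in B}\N\bigl(b,\ell^2\Id-\tfrac12\ell^2uu^T\bigr)\Bigr)*\N(0,0.15\,\Id).
\end{gather*}
Evaluating the Gaussian integral, with $v=0.15\,\ell^2/(0.15+\ell^2)$, gives the pointwise bound
\[
|\rho_\xi|\le e^{-2\pi^2v|\xi|^2}\sum_{b\in B}\N\bigl(b,(\ell^2+0.15)\Id-\tfrac12\ell^2uu^T\bigr).
\]
Since $\sum_{\xi\ne0}e^{-0.3\pi^2|\xi|^2}=0.217\ldots$, we have $\sum_{\xi\ne0}\norm{\rho_\xi}\le0.22R^2$.

Discard the frequencies with $|\xi|_\infty>\sqrt r/3$, at a cost of $R^2e^{-cr}$. At most $r-2$ remain. Each remaining $\rho_\xi$ has total mass of modulus at most $R^2e^{-2\pi^2\ell^2}$, and it is within $O(R^2e^{-r})$ of a measure of mass zero on $[0,R]^2$. Cover this square by $O(R^2/\ell)$ rectangles with sides $0.05$ along $\xi$ and $\ell/4$ along $u$. Lemma \ref{lem:disc} replaces the wave by $\norm{\rho_\xi}+O(R^2/r^2)$ Gaussians of shape $\Gamma_\xi$, half of each sign, with error $O(R^2e^{-r})$.

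\emph{The mixtures.} Altogether, after decreasing $c$,
\[
\norm{F_s-F_*-U_s^++U_s^-}_1\le R^2e^{-cr}.
\]
Here each $U_s^\pm$ is a sum of at most $(0.11+O(1/r))R^2$ Gaussian densities, and the expression inside the norm has integral exactly zero. So the three lists
\[
F_0+U_0^-+U_1^+,\qquad F_1+U_1^-+U_0^+,\qquad F_*+U_0^++U_1^+
\]
have the same length, at most $1.23R^2\le k$. Fill them up to length $k$ with copies of one component of $F_*$, and call them $P_0,P_1,Q$. They use at most $r$ shapes and satisfy (a).

The unit square centered at the origin has $\varphi$-mass greater than $0.622$. Hence $\sdist(P_s)\ge0.622R^2/k\ge1/2$.

Call the components other than those of $F_0$ and $F_1$ \emph{auxiliary}. Of these, $O(k/r)$ come from the boundary. The rest have height $O(1/\ell)$, and each puts mass $O(1/r)$ outside $[-R,2R]^2$. So the pointwise maximum of all auxiliary components has integral $O(k/r)$. This completes (b).

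For (c), fix a rule $\psi$ and any matchings of its labels with the components of $P_0$ and of $P_1$. If label $j$ is matched with a component of $F_s$, let $a_s(j)$ be the center of that component. The loss of $\psi$ on $P_s$, relative to $\sdist(P_s)$, is at least
\[
\frac1k\int\Bigl(\max_{a\in\Lambda_s}\varphi(x-a)-\varphi\bigl(x-a_s(\psi(x))\bigr)\Bigr)dx-O(1/r),
\]
where the second term is zero if $a_s$ is undefined. The integrand is nonnegative.

Consider the points $x\in[1,R]^2$ whose coordinates are at distance at least $0.01$ from $\frac12\Z$. They have area $0.96^2(R-1)^2$. At such a point the integrand exceeds a positive absolute constant, unless $x$ lies in the unit square centered at $a_s(\psi(x))$. The squares centered at $a_0(j)$ and $a_1(j)$ meet in area at most $1/4$, and $a_0(j)$ is defined for only $R^2$ labels. So on an area of at least $R^2/2$ one of the two integrands exceeds that constant. The sum of the two losses is therefore bounded below, which gives (c).

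For $d>2$, append independent standard Gaussian coordinates. This does not affect (a) or (b). The bound on the sum of the losses holds for each fixed value of the new coordinates, so (c) persists.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $d\ge2$, and let $r$, $k$, $c$ be as in Theorem \ref{thm:hard}, with $r_0$ large enough. Consider any procedure that uses at most $e^{cr}/10$ unlabeled observations. For some $P\in\M(k,d,r)$ it fails, with probability at least $2/5$, to estimate $\sdist(P)$ within $1/5$. The same holds for the task of returning a rule of accuracy above $\sdist(P)-c$. With unrestricted covariances, both tasks need $\exp(\Omega(k^{1/28}))$ observations.
\end{corollary}

\begin{proof}
The laws of the sample under $P_0,P_1,Q$ are within $1/20$ in total variation. No estimate is correct for both $P_0$ and $Q$, and no rule is good for both $P_0$ and $P_1$. For the last claim take $r=\lfloor k^{1/28}\rfloor$.
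\end{proof}

With labels, polynomially many observations suffice for both tasks, since each component can be estimated separately. The two halves of the paper also combine into an exact criterion.

\begin{corollary}
Let $1\le r(k)\le k$ and $d(k)\ge2$. Distinctness is a continuous function of the density in $L^1$, uniformly over all the models $\M(k,d(k),r(k))$, if and only if $r(k)$ is bounded.
\end{corollary}

\begin{proof}
If $r(k)$ is bounded, apply Proposition \ref{prop:cont}. Otherwise apply Theorem \ref{thm:hard} with $\min(r(k),\lfloor k^{1/28}\rfloor)$ shapes, along a subsequence on which this number tends to infinity.
\end{proof}

\section{Conclusions}\label{sec:conc}

For equally weighted Gaussian mixtures with a bounded number of shapes, the aim of \cite{nkl} is statistically attainable for the intrinsic measure of distinctness. No separation or conditioning is needed, and at fixed accuracy the sample size is within a factor $O(\log k)$ of the number of parameters. With unrestricted shapes and $d\ge2$, no method can estimate distinctness or cluster near-optimally from polynomially many observations.

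Several questions remain. The proof of Theorem \ref{thm:stab} uses compactness and gives no upper bound on $C(r,\varepsilon)$. Corollary \ref{cor:hard} shows only that it grows at least exponentially in $r$ when $\varepsilon$ is small. We make no claim about running time, and the statistical query bounds of \cite{dkklp} suggest an obstacle even for one unknown shape. Finally, the construction of Section \ref{sec:many} needs two dimensions and very elongated components. We do not know what happens with arbitrarily many shapes on the line, or with arbitrarily many shapes whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.

\begin{thebibliography}{99}
\bibitem{abbks} P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, D. Steurer, \emph{Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures}, arXiv:2411.12438.
\bibitem{ash} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan, \emph{Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes}, J. ACM 67 (2020).
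\bibitem{bdj} A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, S. S. Vempala, \emph{Robustly learning mixtures of $k$ arbitrary Gaussians}, arXiv:2012.02119.
\bibitem{bc} E. Bates, S. Chatterjee, \emph{Localization in Gaussian disordered systems at low temperature}, Ann. Probab. 48 (2020).
\bibitem{bv} S. C. Brubaker, S. S. Vempala, \emph{Isotropic PCA and affine-invariant clustering}, arXiv:0804.3575.
\bibitem{bui} Q. D. Bui, \emph{Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance}, arXiv:2611.36146.
\bibitem{cw} A. Carbery, J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. 8 (2001).
\bibitem{dl} L. Devroye, G. Lugosi, \emph{Combinatorial Methods in Density Estimation}, Springer, 2001.
\bibitem{dkklp} I. Diakonikolas, D. M. Kane, S. Karmalkar, J. C. H. Lee, T. Pittas, \emph{On learning parallel pancakes with mostly uniform weights}, arXiv:2504.15251.
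\bibitem{kane} D. M. Kane, \emph{Small designs for path-connected spaces and path-connected homogeneous spaces}, Trans. Amer. Math. Soc. 367 (2015).
\bibitem{lm} A. Liu, A. Moitra, \emph{Settling the robust learnability of mixtures of Gaussians}, arXiv:2011.03622.
\bibitem{mv} A. Moitra, G. Valiant, \emph{Settling the polynomial learnability of mixtures of Gaussians}, FOCS 2010.
\bibitem{naz} F. Nazarov, \emph{On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure}, Lecture Notes in Math. 1807, Springer, 2003.
\bibitem{nkl} E. Nowakowska, J. Koronacki, S. Lipovetsky, \emph{Dimension reduction for data of unknown cluster structure}, arXiv preprint, July 2014.
\bibitem{qiao} M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, M. Zaheer, \emph{A Fourier approach to mixture learning}, arXiv:2210.02415.
\bibitem{rv} O. Regev, A. Vijayaraghavan, \emph{On learning mixtures of well-separated Gaussians}, arXiv:1710.11592.
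\bibitem{vw} S. Vempala, G. Wang, \emph{A spectral algorithm for learning mixture models}, J. Comput. System Sci. 68 (2004).
\bibitem{ys} S. J. Yakowitz, J. D. Spragins, \emph{On the identifiability of finite mixtures}, Ann. Math. Statist. 39 (1968).
\bibitem{yat} Y. G. Yatracos, \emph{Rates of convergence of minimum distance estimators and Kolmogorov's entropy}, Ann. Statist. 13 (1985).
\bibitem{zm} H. Zhang, M. Meil\u a, \emph{The parametric stability of well-separated spherical Gaussian mixtures}, arXiv:2302.00242.
\end{thebibliography}

\end{document}
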